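# Algorithmic Stability and Optimal Meta-Learning from Short Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many examples a meta-learner needs from each past task in order to match the best of *all* learning algorithms on a future task with $m$ examples. We work with the square loss and bounded labels. The only assumption on the environment is a stability property of Bayesian updating: one more example is expected to remove at most a fraction $\beta$ of the posterior variance of any property of the task. With unlimited tasks, fixed accuracy $\epsilon<1/5$ and $1\le\beta m\le\frac12\ln m$, the worst-case answer is $e^{\beta m}$, up to a factor of order $\beta m$. In particular, boundedly many examples per past task suffice when $\beta=O(1/m)$, however large $m$ is. For noisy binary classification with a common input distribution and a known class of polynomial Rademacher complexity, polynomially many tasks suffice in this regime. For kernel classes the running time is polynomial too. Applications include high-dimensional logistic regression with an unknown strongly log-concave prior, and weakly dependent discrete priors.

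## 1 Introduction

In the model of Baxter [5], learning tasks are drawn from a distribution $\mathcal E$ called the environment. Maurer [19] proposed to let a meta-learner return a learning *algorithm*, and to judge this algorithm by its expected loss on a new task. Someone who knew $\mathcal E$ would simply pick the algorithm with the least expected loss. The bounds of [19] certify the performance of the algorithm which was learned, but they do not compare it to this optimum. They also require past and future samples to have equal size, a restriction whose removal is posed there as an open problem.

We address both questions with algorithmic stability, which we impose on Bayesian updating in the environment rather than on the learner.

**Transfer risk.** A task is a distribution $D$ on $Z=\mathcal X\times[-1,1]$. Draw $D\sim\mathcal E$, and then draw a test example $(x,y)$ and training examples $z_1,z_2,\dots$ independently from $D$. The transfer risk of an algorithm $A$ and the optimal transfer risk are
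$$\mathbf R_m(A,\mathcal E)=E\big(A(z_1,\dots,z_m)(x)-y\big)^2,\qquad \mathbf R^*_m(\mathcal E)=\inf_A\mathbf R_m(A,\mathcal E),$$
where the infimum is over all algorithms.

A meta-algorithm $\mathbf A$ receives a meta-sample $\mathbf S=(S_1,\dots,S_n)$ from $n$ independent tasks and returns an algorithm $\mathbf A(\mathbf S)$. Each $S_i$ has size $k$, and we are interested in $k\ll m$. Even infinitely many tasks reveal only the law $\mathbf D^k_{\mathcal E}=E_{D\sim\mathcal E}[D^k]$ of a $k$-sample.

**Stability.** Let $\mathcal F_j$ be generated by the test input $x$ and by $z_1,\dots,z_j$. For a real-valued property $\eta$ of the task, the best estimate from these data is $E[\eta\mid\mathcal F_j]$. We say that $\mathcal E$ is *stable with profile* $(\beta_j)_{j<m}$ if for every square integrable $\eta$ and every $j<m$
$$E\Big[\big(E[\eta\mid\mathcal F_{j+1}]-E[\eta\mid\mathcal F_j]\big)^2\,\Big|\,\mathcal F_j\Big]\le\beta_j\operatorname{Var}(\eta\mid\mathcal F_j).\tag{1}$$
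This is a normalized form of mean-square stability [14], required of the Bayes estimates of all properties of the task. Every environment satisfies (1) with $\beta_j=1$, and we consider profiles with $\beta_j<1$. The condition involves no parametric form, convexity or noise model, and the inputs may depend on the task in any way. It follows from uniform stability of the predictive distribution (Proposition 5).

**The Method.** Call an algorithm *of order $r$* if its prediction is the average of some function over all $r$-element subsets of the sample. The transfer risk of such an algorithm at size $m$ has an unbiased estimator which uses only $2r+1$ examples. It remains to show that some algorithm of low order is nearly optimal.

Consider the difference between the optimal prediction and the best prediction of order $r$, and reveal the examples one by one. The conditional expectation of this difference vanishes during the first $r$ steps. We show that stability then forces it to grow at a high relative rate at every later step, so that most of its variance arrives with the last few examples. Stability also says that these examples hardly change the optimal prediction. Hence the difference is small. The origins of this argument are discussed in section 5.2.

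**Results.** The main result holds on any data space.

**Theorem 1** *Let $0\le r<m$. There is a rule, depending only on $r$ and $m$, which maps $\mathbf D_{\mathcal E}^{2r+1}$ to an algorithm $A$ such that for every environment which is stable with profile $(\beta_j)$*
$$\mathbf R_m(A,\mathcal E)\le\mathbf R_m^*(\mathcal E)+\frac4{r+1}\,\max_{r\le j<m}\frac{(j+1)\beta_j}{\prod_{i=r}^{j-1}(1-\beta_i)}.\tag{2}$$

Fix $m$ and a profile. Let $k(\epsilon)$ be the least $k\ge1$ such that, on every data space, some rule maps $\mathbf D^k_{\mathcal E}$ to an algorithm with $\mathbf R_m\le\mathbf R_m^*+\epsilon$ for all environments with this profile.

**Theorem 2** *Let $0<\epsilon<1/5$.*

*1. If $\beta_j=\beta\in(0,1)$ for all $j$, then*
$$\tfrac12\min\big\{\beta^{-1},(1-\beta)^{-m}\big\}\le k(\epsilon)\le1+\frac{8\beta m}{\epsilon}(1-\beta)^{-m}.$$

*2. If $\beta_j=c/(j+c+1)$ with $c>1$, then*
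$$\frac1{3c}\,m^{1-\frac1c}\le k(\epsilon)\le3+2\Big(\frac{4c}\epsilon\Big)^{\frac1{c+1}}m^{1-\frac1{c+1}}.$$

*The lower bounds hold on finite data spaces, with task-dependent inputs.*

For $1\le\beta m\le\frac12\ln m$, the first part places $k(\epsilon)$ between constant multiples of $e^{\beta m}$ and $\beta m\,e^{\beta m}/\epsilon$. The exponential in (2) is therefore unavoidable, including the constant in its exponent. A constant profile with $\beta\approx1/m$ arises when a task has about $m$ degrees of freedom of comparable importance. The second part allows the early examples to be much more influential, and still gives a polynomial saving.

For classification we obtain a polynomial bound on the number of tasks. Here (1) may also fail on rare samples, in the spirit of [18].

**Theorem 3** *Let $0<\epsilon\le1$, $0\le\beta<1$ and $b,W\ge1$. Let*
$$r=\big\lceil32(1+\beta m)(1-\beta)^{-m}/\epsilon\big\rceil,\qquad L=(8bm)^r.$$
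*Suppose that the labels are $\pm1$ and that all tasks have the same unknown input distribution, so that a task is given by its function $f(x)=E[y\mid x]$. Assume that*

*1. for each $j<m$, (1) holds with $\beta_j=\beta$ outside an event of probability at most $L^{-12}$;*

*2. $1-f(x)^2\ge1/b$, except with probability $\epsilon/(16m)$ over the task and the input;*

*3. all $f$ lie in a known class $\mathcal H$ whose Rademacher complexity on $n$ points is at most $W/\sqrt n$ for every $n$.*

*Then there is a meta-algorithm which, from $n\ge W^2L^{22}$ tasks with $2r$ examples each, achieves*
$$E_{\mathbf S}\,\mathbf R_m(\mathbf A(\mathbf S),\mathcal E)\le\mathbf R^*_m(\mathcal E)+\epsilon.$$
*If $f(x)=\langle w,\psi(x)\rangle$ with $\|w\|\le W$ and a known feature map satisfying $\|\psi(x)\|\le1$, then the same is achieved from $n\ge W^{8r}L^{22}$ tasks with a number of operations and kernel evaluations polynomial in $n$.*

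When $\beta m$ and $\epsilon$ are fixed, $r$ stays bounded and $L$ is polynomial in $bm$. The degree of this polynomial is large, so the result is one of principle. The class $\mathcal H$ restricts only the individual tasks. No family of candidate environments or candidate algorithms has to be supplied.

**Outline of the Paper.** Section 2 fixes notation. Section 3 proves Theorem 1, and section 4 proves Theorem 2 together with a lower bound for classification. Section 5 discusses earlier work. Section 6 describes the meta-algorithm of Theorem 3, gives two applications and proves the theorem.

## 2 Definitions and Notation

**Measurability.** All spaces are standard Borel, and all functions and suprema which occur are assumed measurable. We write $\|\cdot\|$ for the $L^2$-norm of a random variable and $D\phi$ for $E_{z\sim D}[\phi(z)]$. For a set $I$ of indices, $z_I=(z_i)_{i\in I}$, and $[j]=\{1,\dots,j\}$.

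**The Optimal Algorithm.** Put $a_j=E[y\mid\mathcal F_j]$. The optimal algorithm predicts $a_m$, and for every $A$
$$\mathbf R_m(A,\mathcal E)-\mathbf R_m^*(\mathcal E)=\|A(z_{[m]})(x)-a_m\|^2.\tag{3}$$

**Stability.** In (1), $\eta$ may depend on $x,z_1,\dots,z_j$ as well as on $D$. When exceptions are allowed, $U_j\in\mathcal F_j$ denotes an event outside which (1) holds for all $\eta$. Otherwise $U_j$ is empty. Taking $\eta=E[y\mid D,x]\in[-1,1]$ gives
$$\|a_{j+1}-a_j\|^2\le v_j:=\beta_j+\Pr(U_j).\tag{4}$$

**Lemma 4** *Condition (1) is equivalent to*
$$\operatorname{Var}(D\phi\mid\mathcal F_j)\le\beta_j\operatorname{Var}(\phi(z_{j+1})\mid\mathcal F_j)\tag{5}$$
*for all square integrable $\phi$ on $Z$, which may depend on $x,z_1,\dots,z_j$.*

**Proof.** Work conditionally on $\mathcal F_j$. Since $z_{j+1}$ has law $D$ given $D$, the maps $\eta\mapsto E[\eta\mid z_{j+1}]$ and $\phi\mapsto D\phi$ are adjoint operators between the spaces of centered functions of $D$ and of $z_{j+1}$. Each inequality says that one of these operators has squared norm at most $\beta_j$. ■

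Since $\phi$ can be centered, it suffices to verify (5) with the second moment of $\phi(z_{j+1})$ in place of its variance.

Let $P_j$ be the conditional law of the next example given $\mathcal F_j$. If $\phi$ is the loss of a hypothesis, then $P_j\phi$ is the Bayes estimate of its risk. Uniform stability of these estimates, in the manner of [6], implies (1).

**Proposition 5** *If almost surely $|P_{j+1}\phi-P_j\phi|\le\beta_j$ for all $\phi:Z\to[-1,1]$, then (1) holds.*

**Proof.** Given $\mathcal F_j$, let $\nu$ be the joint law of $(z_{j+1},z_{j+2})$ minus $P_j\otimes P_j$. This signed measure is symmetric, and by assumption the marginals of $|\nu|$ are at most $\beta_jP_j$. So
$$\operatorname{Var}(D\phi\mid\mathcal F_j)=\int\phi(z)\phi(z')\,d\nu\le\int\tfrac12\big(\phi(z)^2+\phi(z')^2\big)\,d|\nu|\le\beta_jP_j\phi^2.\quad■$$

**Algorithms of Order $r$.** For a square integrable function $h(x;z_1,\dots,z_r)$, symmetric in the $z_i$, define
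$$A_h(z_{[m]})(x)=\binom mr^{-1}\sum_{I\subseteq[m],\,|I|=r}h(x;z_I).$$
This is subsample aggregation [7], except that $h$ may take large values and need not be a useful predictor by itself.

## 3 Transfer Risk Bounds for Algorithms of Low Order

Let $F=F(x;z_1,\dots,z_m)$ be square integrable and symmetric in the $z_i$. Put
$$u_j=E[F\mid\mathcal F_j],\qquad g_j=\|u_j\|^2,\qquad N_j=j\,\frac{g_j-g_{j-1}}{g_j},$$
where $N_j$ is defined when $j\ge1$ and $g_j>0$. The sequence $g_j$ is nondecreasing. By exchangeability, $u_j=u_j(x;z_{[j]})$ is symmetric in the $z_i$. The first lemma shows that the growth rate $N_j$ can fall only slowly.

**Lemma 6** *If $1\le j<m$ and $g_j>0$, then*
$$N_{j+1}\ge(1-\beta_{j-1})N_j-\frac{j+1}{g_j}E\big[F^2\,1_{U_{j-1}}\big].$$

**Proof.** Consider the leave-one-out average
$$V=\frac1{j+1}\sum_{i=1}^{j+1}u_j\big(x;z_{[j+1]\setminus\{i\}}\big).$$
By symmetry $E[Vu_{j+1}]=E[u_ju_{j+1}]=g_j$, so the Cauchy–Schwarz inequality gives
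$$g_j^2\le g_{j+1}\|V\|^2.\tag{6}$$

Write $\phi(z)=u_j(x;z_{[j-1]},z)$. Expanding the square and using symmetry again,
$$\|V\|^2=\frac{g_j}{j+1}+\frac j{j+1}E\big[\phi(z_j)\phi(z_{j+1})\big].$$
Given $D$ and $\mathcal F_{j-1}$, the examples $z_j$ and $z_{j+1}$ are independent with law $D$. Hence
$$E\big[\phi(z_j)\phi(z_{j+1})\mid\mathcal F_{j-1}\big]=u_{j-1}^2+\operatorname{Var}(D\phi\mid\mathcal F_{j-1}).$$
Outside $U_{j-1}$, the last variance is at most $\beta_{j-1}\operatorname{Var}(u_j\mid\mathcal F_{j-1})$ by (5). On $U_{j-1}$ it is at most $E[F^2\mid\mathcal F_{j-1}]$ by Jensen's inequality. Since $E\operatorname{Var}(u_j\mid\mathcal F_{j-1})=g_j-g_{j-1}$, we obtain
$$\|V\|^2\le g_j-\frac j{j+1}(1-\beta_{j-1})(g_j-g_{j-1})+E\big[F^2\,1_{U_{j-1}}\big].$$
By (6), $N_{j+1}=(j+1)(1-g_j/g_{j+1})\ge(j+1)(1-\|V\|^2/g_j)$, and the claim follows. ■

The second lemma shows that a function with a high growth rate has little correlation with the optimal prediction.

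**Lemma 7** *Let $1\le s\le m+1$, and suppose that $g_j>0$ and $N_j>0$ for $s\le j\le m$. Then, with an empty maximum read as zero,*
$$E[Fa_m]\le\sqrt{g_{s-1}}+2\|F\|\max_{s-1\le j<m}\sqrt{\frac{(j+1)v_j}{N_{j+1}}}.$$

**Proof.** Both $u_j$ and $a_j$ are martingales, and $|a_j|\le1$. By orthogonality of the increments and (4),
$$E[Fa_m]\le\sqrt{g_{s-1}}+\sum_{j=s-1}^{m-1}\sqrt{v_j\,(g_{j+1}-g_j)}.$$
The definition of $N_{j+1}$ gives
$$\sqrt{g_{j+1}-g_j}=\sqrt{\frac{j+1}{N_{j+1}}}\;\frac{g_{j+1}-g_j}{\sqrt{g_{j+1}}}\le2\sqrt{\frac{j+1}{N_{j+1}}}\,\big(\sqrt{g_{j+1}}-\sqrt{g_j}\big).$$
The differences on the right sum to at most $\sqrt{g_m}=\|F\|$. ■

**Proof of Theorem 1.** We first construct the rule. For a sample $S=((x,y),z_1,\dots,z_{2r})$ define the estimator
$$\mathbf l(h,S)=y^2-2y\,h(x;z_{[r]})+\sum_{t=0}^r p_t\,h(x;z_{[r]})\,h(x;z_{r-t+1},\dots,z_{2r-t}).$$
Here $p_t=\binom rt\binom{m-r}{r-t}/\binom mr$ is the probability that two independent random $r$-subsets of $[m]$ have $t$ elements in common. The two index sets in the $t$-th term also have $t$ elements in common. Expanding the square loss and using exchangeability therefore gives
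$$E_{S\sim\mathbf D_{\mathcal E}^{2r+1}}[\mathbf l(h,S)]=\mathbf R_m(A_h,\mathcal E).\tag{7}$$
The rule returns $A_h$ for an $h$ which minimizes (7).

To see that a minimizer exists, identify $A_h$ with the random variable $A_h(z_{[m]})(x)$. For any $I$ and $J$,
$$E[h(x;z_I)h(x;z_J)]=\big\|E[h(x;z_I)\mid D,x,z_{I\cap J}]\big\|^2\ge0.$$
Thus $\binom mr^{-1}\|h\|^2\le\|A_h\|^2\le\|h\|^2$, and the $A_h$ form a closed subspace of $L^2$. By (3), the rule returns the orthogonal projection of $a_m$ onto this subspace.

Let $F$ be $a_m$ minus this projection. Then $F$ is symmetric, and the excess risk is $\|F\|^2=E[Fa_m]$. For every $h$, symmetry gives $0=E[FA_h]=E[u_rh]$. Taking $h=u_r$ shows that $g_r=0$.

We may assume $F\ne0$. Let $s$ be the first index with $g_s>0$. Then $N_s=s\ge r+1$, and Lemma 6 gives
$$N_{j+1}\ge(r+1)\prod_{i=r}^{j-1}(1-\beta_i)\qquad(s-1\le j<m).$$
Insert this into Lemma 7, with $g_{s-1}=0$ and $v_j=\beta_j$. Dividing by $\|F\|$ and squaring gives (2). ■

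On a finite data space, an ordinary meta-algorithm attains the risk of this rule in the limit. Minimize the average of $\mathbf l(h,S_i)$ subject to $|h|\le n^{1/8}$. The empirical law of the $S_i$ has expected total variation error $O(n^{-1/2})$, while $|\mathbf l|=O(n^{1/4})$, and the optimal $h$ is eventually feasible. This argument gives no rate which is uniform in $\mathcal E$. Theorem 3 supplies one for classification.

## 4 Lower Bounds

The hard environments use secret sharing. A label is determined by $K$ shares, and an example shows at most one share. A sample of size $m$ usually contains all the shares, whereas a short sample cannot contain all of them together with a label.

**Lemma 8** *Let $K\ge1$ be an integer, $\lambda>0$ and $\alpha\ge2K\lambda$. Suppose that*
$$K\prod_{j=0}^{m-1}\Big(1-\frac\lambda{\alpha+j+1}\Big)\le\frac12.\tag{8}$$
*Then there is a finite family of environments on a finite data space such that*

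*1. each is stable with profile $\beta_j=(\lambda+1)/(\alpha+j+1)$;*

*2. all have the same $\mathbf D_{\mathcal E}^K$;*

*3. every algorithm has excess transfer risk at least $1/5$ on average over the family.*

**Proof.** Let $\ell$ and $T\ge10m$ be large integers. The family is indexed by $\theta\in\{\pm1\}^T$. A task consists of two independent parts:

- weights $(p_0,p_1,\dots,p_K)$ with the Dirichlet distribution of parameters $(\alpha-K\lambda,\lambda,\dots,\lambda)$;
- a $K\times T$ table of independent uniform entries $(e_{it},w_{it})\in\{\pm1\}\times\mathbb F_2^\ell$.

Column $t$ has the label
$$y_t=\theta_t\Big(\prod_ie_{it}\Big)(-1)^{\sum_{i<i'}w_{it}\cdot w_{i't}}.$$
With probability $p_i$, for $i\ge1$, the input of an example is the index $i$ together with the whole $i$-th row, and its label is $0$. With probability $p_0$, the input is a uniform column index $t$ and the label is $y_t$.

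*Short samples.* A sample of size $K$ either contains no column example or misses some row. In the second case, the signs in the missing row make the $y_t$ independent and uniform given the other rows. This proves 2.

*Excess risk.* Consider the event that the test input is a column index $t$, that $t$ does not occur in the $m$-sample, and that all rows do occur. The test input is a column index with probability at least $1/2$. Given this, the product in (8) is the probability of missing a fixed row, by Pólya's urn scheme. The event thus has probability at least $\frac12(1-\frac1{10}-\frac12)=\frac15$.

On this event, $a_m$ is $\theta_t$ times a sign determined by the sample. If $\theta$ is uniform, then $\theta_t$ is independent of the sample. So any prediction has mean squared distance at least $1$ from $a_m$, and (3) gives 3.

*Stability.* Condition on $\mathcal F_j$. The weights are now Dirichlet with total parameter $\alpha+j+1$, and they remain independent of the table. Some rows and some $y_t$ are known, and the columns remain independent.

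We claim that functions of two different unknown rows have correlation at most $\rho=2^{-\ell/2}$ in absolute value. If a third row is unknown, the two rows are independent. Otherwise consider a column whose label is known. Its two unknown entries have uniform marginals, and their joint density with respect to the uniform law is
$$1\pm ee'(-1)^{w\cdot w'+\xi\cdot(w+w')}$$
for a known vector $\xi$. By orthogonality of the Hadamard matrix, all singular values of this kernel, apart from the one belonging to the constants, are at most $\rho$. In the other columns the two entries are independent. Singular values multiply over independent columns, which proves the claim.

Now write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the conditional mean of $\phi(z_{j+1})$ given the row or column index of $z_{j+1}$. Then $\operatorname{Var}\phi=\operatorname{Var}\phi_0+E\phi_1^2$. The variable $D\phi_0$ is a linear function of the weights, and the Dirichlet covariance formula gives
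$$\operatorname{Var}(D\phi_0)\le\frac{\operatorname{Var}\phi_0}{\alpha+j+2}.$$
The variable $D\phi_1$ has mean zero given the weights, so it is uncorrelated with $D\phi_0$. It has the form
$$D\phi_1=\sum_{i\text{ unknown}}p_i\,\phi_{1,i}(\text{row }i)+\frac{p_0}T\sum_t\phi_{1,t}(y_t).$$

Split $E\phi_1^2=Q+Q'$ into the contributions of row examples and column examples. For an unknown row, $Ep_i^2=\frac{\lambda+1}{\alpha+j+2}Ep_i$. The unknown rows are pairwise independent unless there are exactly two of them, so the first sum has second moment at most $(1+\rho)\frac{\lambda+1}{\alpha+j+2}Q$. By independence of the columns, the second sum has second moment at most $Q'/T$. The triangle and Cauchy–Schwarz inequalities now give
$$\operatorname{Var}(D\phi)\le\Big((1+\rho)\frac{\lambda+1}{\alpha+j+2}+\frac1T\Big)\operatorname{Var}\phi.$$
For large $\ell$ and $T$ the factor is at most $(\lambda+1)/(\alpha+j+1)$ for all $j<m$. Lemma 4 gives 1. ■

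**Proof of Theorem 2.** For the upper bounds we may assume that the $r$ chosen below is less than $m$, since $\mathbf D^{m+1}_{\mathcal E}$ determines $a_m$.

In part 1, the last term of (2) is at most $4\beta m(1-\beta)^{-m}/(r+1)$. Take $r=\lfloor4\beta m(1-\beta)^{-m}/\epsilon\rfloor$.

In part 2 we have $(j+1)\beta_j\le c$, and for $r\ge1$
$$\prod_{i=r}^{j-1}(1-\beta_i)^{-1}=\prod_{i=r+1}^{j}\Big(1+\frac ci\Big)\le\Big(\frac mr\Big)^c.$$
The last term of (2) is then at most $4cm^c/r^{c+1}$. Take $r=\lceil(4cm^c/\epsilon)^{1/(c+1)}\rceil$.

For the lower bounds, note that a rule based on $\mathbf D^K_{\mathcal E}$ returns the same algorithm for the whole family of Lemma 8. It therefore has excess risk at least $1/5$ on some member.

In part 1, let $1\le K<\frac12\min\{\beta^{-1},(1-\beta)^{-m}\}$ and $\alpha=(\lambda+1)/\beta$. Then $\alpha\ge2K\lambda$ and the profile is at most $\beta$. As $\lambda\to\infty$ the product in (8) tends to $(1-\beta)^m$, so (8) holds for large $\lambda$.

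In part 2, let $1\le K\le m^{1-1/c}/(3c)$, $\lambda=c-1$ and $\alpha=2Kc$. The profile is at most $c/(j+c+1)$, and the left side of (8) is at most
$$K\Big(\frac{\alpha+1}{\alpha+1+m}\Big)^{c-1}\le K\Big(\frac{3Kc}m\Big)^{c-1}\le\frac1{3c}.\quad■$$

The inputs in Lemma 8 carry a great deal of information about the task. In the setting of Theorem 3 we have a weaker bound. It still shows that the size of the past tasks must grow with $\beta m$, and that for tasks of bounded size the exponent of $m$ in their number must grow too.

**Proposition 9** *Let $q\ge1$ be an integer, let $m>100q$ be a multiple of $100q$, and put $\beta=100q/m$. Suppose that $n\binom k{q+1}\beta^{q+1}\le1/3$, which holds for every $n$ if $k\le q$. Then every meta-algorithm using $n$ tasks of size $k$ has expected excess transfer risk at least $1/10$ in some environment which satisfies the assumptions of Theorem 3 with $W=\sqrt m$ and $b=100(m+1)$.*

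**Proof.** There is a $100q\times10q$ matrix $G$ over $\mathbb F_2$ in which any $q$ rows are independent. Indeed, a random matrix fails with probability at most $(100e)^q2^{-10q}<1$.

Let the inputs be uniform on $[m]$, divided into blocks of size $100q$. Fix $\theta\in\{\pm1\}^m$. A task draws an independent uniform $\xi\in\mathbb F_2^{10q}$ for each block and gives a point $x$ of that block the label $\theta_x(-1)^{(G\xi)_x}$. Each observed label is flipped with probability $1/b$. The blocks remain independent given any sample, and each has mass $\beta$. Applying the Cauchy–Schwarz inequality in each block gives (5).

The vectors $\xi$ have $m/10$ coordinates in total. Among the $m+1$ linear forms belonging to the training and test inputs, at most $m/10$ lie outside the span of the others. An algorithm which knows $\theta$ can solve for the test label when its form is in the span, and predict $0$ otherwise. By exchangeability, $\mathbf R_m^*\le0.1+4(m+1)/b=0.14$.

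Now let $\theta$ be uniform. With probability at least $\frac23(1-1/m)^m\ge0.24$, the test input $x$ is absent from the new sample and no past sample has more than $q$ examples in its block. In that case the past labels in this block are independent of $\theta$, and $\theta_x$ affects no other data. So $y$ is uniform given all the data, and the conditional expected loss is at least $1$. Some $\theta$ therefore gives expected risk at least $0.24$. ■

## 5 Comparison to Other Results

### 5.1 Comparison to Bounds for Meta-Learning

In [19], the stability of the learned algorithm controls the bias of its empirical error, and the result is a bound in terms of that error. Here the estimator has no bias, and stability controls the distance to the best of all algorithms. The price is an assumption on the environment, which [19] does not need. Proposition 9 with $m=200q$ shows that without any assumption the past tasks must have size proportional to $m$.

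Aliakbarpour et al. [2] and Alon et al. [3] show that a bounded number of examples per task can suffice in realizable problems. Their benchmark is the best representation or hypothesis class in a given family.

Another line of work identifies the environment itself. For noiseless concepts and a common input distribution, this can be done with as many examples per task as the VC dimension [22]. For a mixture of $J$ tasks, $2J-1$ examples suffice [21]. These numbers grow with the size of the model, whereas the bounds of Theorem 2 do not depend on it. We do not identify the environment, but only a nearly optimal algorithm.

Guarantees are also known for structured priors in linear regression, for instance for meta-learning with Gaussian priors [17] and for estimating priors with independent coordinates from moments [10]. We are not aware of an earlier bound which reaches the optimal transfer risk from short tasks under a stability assumption alone.

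### 5.2 Comparison to Spectral and Low-Degree Methods

Condition (5) is the analogue, for exchangeable sequences, of local spectral expansion and spectral independence [4], [15]. The estimate of $\|V\|^2$ in Lemma 6 is the local-to-global step of Kaufman and Oppenheim [15], in the form given by Alev and Lau [1]. The product $\prod(1-\beta_i)$ appears in the spectral gap bound of [1]. Refinements for functions orthogonal to lower levels are studied in [13], [15].

The idea of carrying an order of vanishing along a flow by means of a Rayleigh quotient also comes from earlier work. Klartag and Putterman [16] proved that this quotient is monotone along the heat flow of a log-concave measure. Heat flow yields the polynomial approximation theorem for strongly log-concave measures announced by Bizeul and Klartag (see [12]). Chandrasekaran, Gaitonde, Moitra and Vasilyan [8] develop the approach for localization schemes. Polynomial regression for posterior means is used in [11].

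Our contribution is to run this argument along the sample size in an arbitrary environment, to turn it into a meta-algorithm for short tasks, and to show that the resulting exponential rate is sharp.

## 6 A Meta-Algorithm for Classification

Throughout this section the labels are $\pm1$ and the input distribution is common to all tasks. We write $x_0=x$ for the test input and $y^I=\prod_{i\in I}y_i$.

### 6.1 The Algorithm

The moments of the environment are
$$M_s(x_1,\dots,x_s)=E_f\big[f(x_1)\cdots f(x_s)\big]=E\big[y_1\cdots y_s\mid x_1,\dots,x_s\big],\qquad M_0=1.$$

For $1\le s\le2r$, the meta-algorithm takes the first $s$ examples of each past task. It finds $\hat M_s$ by least squares regression of $y_1\cdots y_s$ on $(x_1,\dots,x_s)$, and it sets $\hat M_0=1$. The regression class is one of the following.

- In general, it consists of all mixtures of the functions $f(x_1)\cdots f(x_s)$ with $f\in\mathcal H$. We take the members of $\mathcal H$ to have values in $[-1,1]$.
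- In the kernel case, it is the ball of radius $W^s$ for the feature map $\psi(x_1)\otimes\dots\otimes\psi(x_s)$.

Both classes contain $M_s$.

Given a new sample and a test input, the learned algorithm predicts $\sum_Ic_Iy^I$, where $I$ runs over the subsets of $[m]$ with at most $r$ elements. Conditionally on all the inputs, the risk of this prediction is
$$Q(c)=1-2\sum_Ic_I\,M_{|I|+1}(x_{I\cup\{0\}})+\sum_{I,J}c_Ic_J\,M_{|I\triangle J|}(x_{I\triangle J}).$$
Let $\hat Q$ be the same expression with $\hat M$ in place of $M$. The algorithm chooses $c$ to minimize $\hat Q$ on the Euclidean ball of radius $L$.

For $r=1$ this is a close relative of the CP-Regression of [19], whose kernel is built from an estimate of $M_2$. Higher moments let the prediction depend nonlinearly on the labels.

### 6.2 Two Applications

In both corollaries $C$, $\kappa$ and $\epsilon$ are fixed and $d$ is large. The number of examples per task and the degrees of the polynomials depend only on the fixed parameters.

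**Corollary 10** *Let the inputs satisfy $\|x\|\le1$ and $E[xx^\top]\preceq I/d$, and let $\Pr(y\mid x,w)=1/(1+e^{-y\langle w,x\rangle})$. Let $w$ have mean zero, norm at most $W$, and density proportional to $\exp(-\|w\|^2/(2\kappa)-V(w))$, where $V$ is an unknown convex function with values in $(-\infty,\infty]$. Then for $m\le Cd$, expected excess transfer risk $\epsilon$ is achieved from $(1+W^2)\,d^{O(1)}$ tasks with $O(1)$ examples each.*

**Proof.** The likelihood is log-concave in $w$, so every posterior density has the same form as the prior density. The Brascamp–Lieb inequality gives
$$\operatorname{Var}(D_w\phi\mid\mathcal F_j)\le\kappa\,E\big[\|\nabla_wD_w\phi\|^2\mid\mathcal F_j\big].$$
We have $\nabla_wD_w\phi=D_w(\phi\,\zeta\,x)$, where the logistic score $\zeta$ satisfies $E[\zeta^2\mid x,w]\le1/4$. By the Cauchy–Schwarz inequality, $\|\nabla_wD_w\phi\|^2\le D_w(\phi^2)/(4d)$. So (5) holds with $\beta=\kappa/(4d)$, and $r$ is bounded.

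Here $f(x)=\tanh(\langle w,x\rangle/2)$, so $1-f(x)^2\ge e^{-|\langle w,x\rangle|}$. Strong log-concavity gives $\Pr(|\langle w,x\rangle|>t)\le2e^{-t^2/(2\kappa)}$. Assumption 2 thus holds with $b=32e^{\kappa/2}m/\epsilon$. Assumption 3 follows from the contraction inequality. ■

**Corollary 11** *Let the inputs be uniform on $[d]$, and let $f=\rho\sigma$ for a fixed $\rho\in(0,1)$ and a random $\sigma\in\{\pm1\}^d$. Suppose that the unknown law of $\sigma$ has covariance at most $\kappa I$ after every reweighting by a factor $e^{\langle\theta,\sigma\rangle}$, $\theta\in\mathbb R^d$. Then for $m\le Cd$, expected excess transfer risk $\epsilon$ is achieved in time $d^{O(1)}$ from $d^{O(1)}$ tasks with $O(1)$ examples each.*

**Proof.** Every posterior is such a reweighting. Write $\phi(x,y)=\phi_0(x)+y\phi_1(x)$. Then
$$\operatorname{Var}(D\phi\mid\mathcal F_j)\le\frac{\kappa\rho^2}{d^2}\sum_x\phi_1(x)^2,\qquad\operatorname{Var}(\phi(z_{j+1})\mid\mathcal F_j)\ge\frac{1-\rho^2}d\sum_x\phi_1(x)^2.$$
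Apply the kernel case of Theorem 3 with $\beta=\kappa\rho^2/((1-\rho^2)d)$, $b=1/(1-\rho^2)$, $W=\sqrt d$, and $\psi(x)$ the $x$-th basis vector. ■

For example, an Ising law proportional to $\exp(\langle\sigma,J\sigma\rangle/2+\langle\theta,\sigma\rangle)$ with $0\preceq J\prec I$ has covariance at most $I/(1-\|J\|)$ for every $\theta$ [9]. The meta-learner need not know that the prior has this form.

### 6.3 Analysis of the Algorithm

**Proof of Theorem 3.** Note that $r\ge32/\epsilon$ and $L\ge8^r$, and that there are at most $(m+1)^r\le L$ sets $I$.

*Step 1: the best polynomial has bounded coefficients.* Call the inputs $x_1,\dots,x_m$ *good* if, with probability at least $1/2$ over the task, $1-f(x_i)^2\ge1/b$ for all $i\in[m]$. By assumption 2 and Markov's inequality, the inputs fail to be good with probability at most $\epsilon/8$.

Fix good inputs and a test input. Let $P$ be the polynomial of degree at most $r$ in $y_1,\dots,y_m$ which minimizes $Q$. It is an orthogonal projection of $y$, so its second moment is at most $1$. Hence there is a task $f$ with $1-f(x_i)^2\ge1/b$ for all $i$, under which the second moment of $P$ is at most $2$.

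Under this task the products
$$\prod_{i\in I}\frac{y_i-f(x_i)}{\sqrt{1-f(x_i)^2}},\qquad|I|\le r,$$
form an orthonormal basis of the polynomials of degree at most $r$. The monomial coefficients of each product have $\ell_1$-norm at most $(2\sqrt b)^r$. The coefficients of $P$ therefore have $\ell_1$-norm at most $\sqrt2\,(4b(m+1))^{r/2}\le L$. In particular $P$ is feasible for the algorithm, and $|P|\le L$.

*Step 2: this polynomial is nearly optimal.* Let $F=a_m-P$ on good inputs and $F=0$ otherwise. We show that $\|F\|^2\le3\epsilon/8$. If $r\ge m$ then $F=0$, so assume $r<m$.

The function $F$ is symmetric, $|F|\le2L$, and $\|F\|^2=E[Fa_m]$. Given all the inputs, every function of $y_1,\dots,y_r$ is a polynomial of degree at most $r$. Hence $g_r=0$ in the notation of section 3. With $\gamma=2L^{-5}$, assumption 1 gives $E[F^21_{U_j}]\le\gamma^2$ for every $j$.

Let $s$ be the first index $j>r$ with $g_j>\gamma$ and $N_j\ge r$, and let $s=m+1$ if there is none. For $r<j<s$ we have either $g_j\le\gamma$ or $g_j\le g_{j-1}\,j/(j-r)$. By induction,
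$$g_{s-1}\le\gamma\prod_{j=r+1}^m\frac j{j-r}=\gamma\binom mr\le2L^{-4}.$$

For $s\le j<m$ we have $g_j>\gamma$, so Lemma 6 gives $N_{j+1}\ge(1-\beta)N_j-m\gamma$. Since $m^2\gamma\le1$, it follows that for $s\le j\le m$
$$N_j\ge r(1-\beta)^m-1\ge16(1+\beta m)/\epsilon.$$
Also $(j+1)v_j\le m(\beta+L^{-12})\le1+\beta m$. Lemma 7 now yields
$$\|F\|^2\le\sqrt2L^{-2}+\tfrac12\sqrt\epsilon\,\|F\|\le\sqrt2L^{-2}+\tfrac12\|F\|^2+\tfrac\epsilon8,$$
and so $\|F\|^2\le3\epsilon/8$.

*Step 3: the moments are estimated accurately.* Suppose that a class contains the regression function, is bounded by $B\ge1$, and has Rademacher complexity $\mathcal R$. For responses in $[-1,1]$, symmetrization and contraction bound the expected squared $L^2$-error of least squares over this class by $8B\mathcal R$.

For the general class, $B=1$, and passing to mixtures does not change $\mathcal R$. We use the vector-contraction inequality of [20]: if $\Phi:\mathbb R^s\to\mathbb R$ is $\Lambda$-Lipschitz for the Euclidean norm and $\sigma_i,\sigma_{il}$ are independent uniform signs, then for any class of $\mathbb R^s$-valued functions $G$
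$$E\sup_G\sum_i\sigma_i\Phi(G(\omega_i))\le\sqrt2\,\Lambda\,E\sup_G\sum_{i,l}\sigma_{il}G_l(\omega_i).$$
The product of the coordinates is $\sqrt s$-Lipschitz on $[-1,1]^s$, so $\mathcal R\le\sqrt2\,s^{3/2}W/\sqrt n$. As $s\le2r$, the squared error is at most $32r^{3/2}W/\sqrt n\le L^{-10}$.

For the kernel class, $B=W^s$ and $\mathcal R\le W^s/\sqrt n$. The squared error is then at most $8W^{4r}/\sqrt n\le L^{-10}$.

In both cases $E|\hat M_s-M_s|\le L^{-5}$ at independent random inputs. Every moment in $Q$ is evaluated at inputs with distinct indices, and these are independent. Summing over the terms of $Q$ gives
$$E\sup_{\|c\|\le L}|\hat Q(c)-Q(c)|\le3L^4\cdot L^{-5}=3/L.$$

*Step 4: the transfer risk.* The chosen vector $c$ depends only on the meta-sample and the new inputs, so the expected transfer risk is $E[Q(c)]$. Compare $c$ with the coefficients of $P$ on good inputs, and with the zero vector otherwise. The expected excess transfer risk is at most
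$$\|F\|^2+\frac\epsilon8+\frac6L\le\frac{3\epsilon}8+\frac\epsilon8+\frac6L<\epsilon.$$

In the kernel case, each optimization minimizes a quadratic function on a Euclidean ball in dimension at most $n$. This is a trust region problem, which is solved by an eigendecomposition and a one-dimensional search. The slack in the last inequality absorbs a polynomially small numerical error. ■

## 7 Conclusion

The stability of Bayesian updating controls how far experience with short tasks can be extrapolated to long ones. When $\beta m$ is bounded, past tasks of bounded size determine a nearly optimal learning algorithm. In the worst case their size must grow like $e^{\beta m}$, within the range given by Theorem 2. Three questions remain open.

1. For binary labels and a common input distribution, our lower bound on the size of past tasks is linear in $\beta m$ and our upper bound is exponential. Which is correct?

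2. For the profile $c/(j+c+1)$, what is the exact exponent between $1-1/c$ and $1-1/(c+1)$?

3. Can the guarantee of Corollary 10 be achieved in polynomial time?
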